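\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\IA}{\mathrm{IA}}
\newcommand{\DA}{\mathrm{DA}}
\newcommand{\ark}{\overline{\operatorname{rk}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\hit}{\mathbf 1_{\mathrm{hit}}}

\title{Second-Order Asymptotics of Immediate Acceptance\\ in Random Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With $n$ truthful students, $n$ one-seat schools and i.i.d.\ uniform preferences, Immediate Acceptance (IA) and Deferred Acceptance (DA) are known to have expected average rank $(1+o(1))\log n$. Does the difference between them vanish, stay bounded, or diverge? We show that IA's expected average rank is $H_n-\kappa+(\log n)^2/(4n)+O((\log n)/n)$, where $H_n$ is the harmonic number and $\kappa=\sum_{j\ge1}2/(j^3+j)=1.3437\ldots$, and we find the limit law of the realized average rank. For every sequence of priority profiles, IA's advantage over DA lies asymptotically between a positive constant and $\kappa$. It tends to $\kappa$ under independent uniform priorities and to $\kappa-1$ under a common priority order. We also give additive estimates for unbalanced markets, for a common quota of any size, and for preferences with bounded differences in school popularity.
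\end{abstract}

\section{Introduction}

School districts that assign seats centrally often choose between two procedures. Under Immediate Acceptance (IA, or the Boston mechanism), students work down their lists in rounds, and a seat once given is never taken back. Under student-proposing Deferred Acceptance (DA), a later applicant with higher priority can take it. DA is stable and strategy-proof \citep{gale1962,abdulkadiroglu2003}. The usual argument for IA is that truthful students obtain schools they like better.

\citet{ortega2026} measured this benefit in a market with $n$ students, $n$ one-seat schools and independent uniformly random preferences. He proved that, whatever the priorities, IA's expected average rank is $(1+o(1))\log n$, as is DA's. The benefit is thus $o(\log n)$ positions per student. This leaves open whether it tends to zero, to infinity, or to something in between.

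We answer that question. In the same market, with $H_n=\sum_{j\le n}1/j$, IA's expected average rank is
\[
H_n-\kappa+\frac{(\log n)^2}{4n}+O\!\left(\frac{\log n}{n}\right),
\qquad
\kappa=\sum_{j\ge1}\frac{2}{j^3+j}=1.34373\ldots
\]
We also find the limit distribution of the average rank around $H_n$. IA's advantage over DA turns out to be bounded and bounded away from zero in large markets, for all priorities. It converges to $\kappa$ when schools run independent uniform lotteries, and to $\kappa-1$ when they share one priority order.

The constant is produced by the last few students. When $u$ students compete for $u$ vacant schools and each has $N$ schools left on her list, a round fills a seat with probability about $u^2/N$. Measure time by $t=\log(n/N)$. The number of unmatched students then behaves like a death process that leaves state $u$ at rate $u^2$, and each of them makes applications at rate $ne^{-t}$. Total rank is therefore approximately $n$ times a discounted integral of this process. The proof turns this picture into an exact identity. Total rank equals $n+1$ times the expected discounted integral, plus a martingale, plus a remainder that always lies between $0$ and $H_n^2$. The first part gives $\kappa$, the second gives the limit law, and the third gives the term $(\log n)^2/(4n)$.

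Three extensions follow. For one-seat schools and uniform preferences, we find IA's expected average rank up to $o(1)$ with any surplus of seats or a sublinear surplus of students. For balanced markets with uniform preferences and $m\ge2$ schools of quota $q$, the difference between IA and DA is $O(1/q+1/\sqrt{q\log m})$, with no restriction on how $q$ and $m$ are related. Finally, the difference stays bounded in balanced markets with Luce preferences, provided that quotas and popularity ratios are bounded.

\paragraph{Positioning in the Literature}
The closest work is \citet{ortega2026}. Theorem~\ref{thm:main} sharpens his main theorem, and Theorems~\ref{thm:quota} and~\ref{thm:luce} strengthen his first-order result for bounded quotas. We use his sequential implementation of IA and his formula for the probability of reaching a new school. \citet{pritchard2023} describe each IA round as an occupancy problem and compute the limiting share of students at each fixed rank. They conjectured a multiplicative advantage of IA over Serial Dictatorship, which Ortega ruled out. Corollary~\ref{cor:DA} shows that the advantage is additive and equals $\kappa-1$ in the limit. \citet{mennle2017} compare the rank distributions of IA and DA profile by profile.

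For DA, the coupon-collector coupling and the practice of counting repeated draws are due to \citet{wilson1972} and \citet{knuth1976}. \citet{knoblauch2007} obtained DA's leading term for arbitrary priorities, and \citet{ashlagi2021} used a coupon collector with unequal probabilities to study DA with popularity tiers. \citet{ashlagi2017} discovered DA's sensitivity to imbalance. The death processes below are familiar from population genetics, and the expansion in Lemma~\ref{lem:v} comes from the formula for the mean number of lines of descent; see \citet{tavare1984}. We verify it directly.

\section{Model and Main Result}
\label{sec:model}

There are $n$ students and $n$ schools with one seat each. Students' strict preferences are independent and uniform over all orders of the schools, and are reported truthfully. Each school $s$ has a strict priority order $\triangleright_s$. The priority profile is arbitrary but does not depend on preferences.

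Both mechanisms run in rounds, and in each round every unmatched student applies to the best school she has not yet tried. Under IA, a vacant school gives its seat for good to its highest-priority applicant of the round, and a filled school rejects everyone. Under DA, a school holds the highest-priority student who has applied to it so far and rejects the others.

A student's rank is the position of her assigned school on her list, with rank one the best. For $A\in\{\IA,\DA\}$, let $T^A$ be the sum of ranks and let $\ark^A=T^A/n$. The sum $T^A$ also counts all applications made.

Let $\varepsilon_1,\varepsilon_2,\ldots$ be independent exponential variables of mean one, and set
\begin{equation}\label{eq:Z}
S_u=\sum_{j\ge u}\frac{\varepsilon_j}{j^2},
\qquad
Z=-1+\sum_{u\ge1}\left(1-e^{-S_u}-\frac1u\right).
\end{equation}
We show below that the series defining $Z$ converges in $L^2$.

\begin{theorem}\label{thm:main}
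In this market the distribution of $\ark^{\IA}$ does not depend on the priority profile. As $n\to\infty$:
\begin{enumerate}
\item[(i)] With $\kappa=\sum_{j\ge1}2/(j^3+j)$,
\[
\E\bigl[\ark^{\IA}\bigr]=H_n-\kappa+\frac{(\log n)^2}{4n}+O\!\left(\frac{\log n}{n}\right).
\]
\item[(ii)] The variable $\ark^{\IA}-H_n$ converges to $Z$ in distribution, and its first two moments converge as well. We have $\E[Z]=-\kappa$ and $0<\Var Z<1/4$.
\item[(iii)] For each fixed $u$, the $u$-th worst rank under IA, divided by $n$, converges in distribution to $1-e^{-S_u}$.
\end{enumerate}
\end{theorem}

In particular, the expected average rank is $\log n-0.7665\ldots+o(1)$. The expected worst rank is asymptotic to $(1-\pi/\sinh\pi)\,n\approx0.728\,n$. Equation~\eqref{eq:variance} gives $\Var Z$ exactly.

\begin{corollary}\label{cor:DA}
Let $\mathrm{gap}_n=\E[\ark^{\DA}]-\E[\ark^{\IA}]$. There is an absolute constant $\delta>0$ such that, for every sequence of priority profiles,
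\[
\delta\le\liminf_{n\to\infty}\mathrm{gap}_n\le\limsup_{n\to\infty}\mathrm{gap}_n\le\kappa .
\]
If priority orders are independent and uniformly random, then $\mathrm{gap}_n\to\kappa$. If all schools have the same priority order, then $\mathrm{gap}_n\to\kappa-1$.
\end{corollary}

\begin{proof}
For every priority profile, $\E[T^{\DA}]\le nH_n$ \citep{wilson1972}; see also Lemma~\ref{lem:draws}. For independent uniform priorities, $\E[T^{\DA}]=nH_n-O(\log^4n)$ \citep{knuth1976}. With a common order, DA is Serial Dictatorship. A student choosing among $j$ schools then has expected rank $(n+1)/(j+1)$, so $\E[T^{\DA}]=(n+1)H_n-n$. Together with Theorem~\ref{thm:main}(i), these facts give every claim except the bound $\delta$, which is proved in Appendix~\ref{app:DA}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

For a function $F$ on the nonnegative integers, write $\Delta F(x)=F(x)-F(x-1)$. We put $H_0=0$.

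\subsection{A sequential implementation}

Round $k$ begins with $U_k$ unmatched students and equally many vacant schools. Each of these students has $N_k=n-k+1$ untried schools, among them all the vacant ones. Hence $U_k\le N_k$, $U_{n+1}=0$, and
\[
T^{\IA}=\sum_{k=1}^nU_k .
\]
Following \citet{ortega2026}, reveal the applications of a round one by one, and let schools decide when the round is over. A school is \emph{unseen} until its first application is revealed, and we call that application a \emph{hit}. The \emph{level} of an application is the number of unseen schools just before it. The applicant's next school is uniform among her untried schools, so for an application at level $x$ in round $k$,
\begin{equation}\label{eq:hit}
\Prb(\text{hit}\mid\text{past})=\frac{x}{N_k}.
\end{equation}
Priorities do not enter \eqref{eq:hit}, so they do not affect the law of $(U_k)$ or of $T^{\IA}$.

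Within round $k$, let $X_b$ be the number of unseen schools after $b$ applications. Then $X_0=U_k$, $X_{U_k}=U_{k+1}$ and $X_b\ge U_k-b$. Every application therefore has level at least one, and
\begin{equation}\label{eq:follow}
\text{a hit at level $x$ is followed by at most $x-1$ applications in its round.}
\end{equation}
Let $\F_k$ be the history before round $k$. By \eqref{eq:hit}, every function $F$ satisfies
\begin{equation}\label{eq:drift}
\E[F(U_k)-F(U_{k+1})\mid\F_k]=\frac1{N_k}\sum_{b=0}^{U_k-1}\E[X_b\,\Delta F(X_b)\mid\F_k].
\end{equation}

\subsection{An exact decomposition}

For an integer $d\ge0$, define $v_d$ by
\begin{equation}\label{eq:v}
v_d(0)=0,\qquad u(u+d)\,\Delta v_d(u)=u-v_d(u)\quad(u\ge1).
\end{equation}
Conditioning on the first jump shows that $v_d(u)=\E\int_0^\infty U(t)e^{-t}\,dt$, where $U(t)$ starts at $u$ and moves from $x$ to $x-1$ at rate $x(x+d)$. This section needs only $v=v_0$. The other values of $d$ serve for unbalanced markets. Let
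\[
\lambda_j=j(j+d),\qquad
\kappa_d=\sum_{j\ge1}\frac{2j+d}{\lambda_j(\lambda_j+1)},
\]
so that $\kappa_0=\kappa$.

\begin{lemma}\label{lem:v}
For $u\ge1$,
\begin{equation}\label{eq:spectral}
v_d(u)=\sum_{j=1}^u\frac{2j+d}{\lambda_j+1}\,f_j(u),
\qquad
f_j(u)=\prod_{i=1}^j\frac{u-i+1}{u+d+i}.
\end{equation}
Moreover, $0<\Delta v_d(u)\le1/(u+d)$, $\;u/(u+d+1)\le v_d(u)\le H_u$, and
\begin{equation}\label{eq:vasym}
0\le v_d(u)-(H_{u+d}-H_d-\kappa_d)\le\frac{H_u+1}{u}.
\end{equation}
\end{lemma}

\begin{proof}
We have $f_j(u)=0$ for $j>u$. For $1\le j\le u$,
\[
\frac{f_j(u-1)}{f_j(u)}=\frac{(u-j)(u+d+j)}{u(u+d)}=1-\frac{\lambda_j}{u(u+d)},
\]
so $u(u+d)\Delta f_j(u)=\lambda_jf_j(u)$. With $f_0=1$ we also have
\[
(2j+d)f_j(u)=(u-j+1)f_{j-1}(u)-(u-j)f_j(u),
\]
and summing gives $\sum_{j\ge1}(2j+d)f_j(u)=u$. These two identities show that the sum in \eqref{eq:spectral} solves \eqref{eq:v}. Its terms are nonnegative and nondecreasing in $u$, and the first equals $u/(u+d+1)$. This gives the lower bounds on $v_d$ and $\Delta v_d$. The upper bounds then follow from \eqref{eq:v}.

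The function $F(u)=H_{u+d}-H_d$ solves $u(u+d)\Delta F(u)=u$ with $F(0)=0$, so the same identities give $F=\sum_j(2j+d)f_j/\lambda_j$. Since $f_j(u)\uparrow1$ as $u\to\infty$, we obtain $F(u)-v_d(u)\uparrow\kappa_d$. The increment of $F-v_d$ at $x$ is $v_d(x)/(x(x+d))\le H_x/x^2$. The increments beyond $u$ therefore sum to at most $\sum_{x>u}H_x/(x(x-1))=(H_u+1)/u$.
\end{proof}

Put $h(x)=v(x)/x$, so that $x\Delta v(x)=1-h(x)$. To an application at level $x$ in round $k$, attach the variable
\[
\xi=N_k\,\Delta v(x)\left(\frac{x}{N_k}-\hit\right)=1-h(x)-N_k\,\Delta v(x)\,\hit .
\]
By \eqref{eq:hit}, these variables are martingale differences. Let $M$ be their sum over all applications, and let
\[
R_k=\sum_{b=0}^{U_k-1}\bigl(h(X_b)-h(U_k)\bigr),\qquad R=\sum_{k=1}^nR_k .
\]

\begin{lemma}\label{lem:decomp}
For every realization,
\[
T^{\IA}=(n+1)v(n)+M+R,\qquad 0\le R\le H_n^2 .
\]
Likewise, from the start of a round with $u$ students, $u$ vacant one-seat schools and $N$ untried schools per student, the expected number of further applications lies between $(N+1)v(u)$ and $(N+1)v(u)+H_u^2$.
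\end{lemma}

\begin{proof}
The variables $\xi$ of round $k$ sum to $U_k-\sum_bh(X_b)-N_k\bigl(v(U_k)-v(U_{k+1})\bigr)$. Since $\sum_bh(X_b)=R_k+v(U_k)$ and $N_k=N_{k+1}+1$,
\begin{equation}\label{eq:telescope}
U_k=(N_k+1)v(U_k)-(N_{k+1}+1)v(U_{k+1})+\sum_{\text{round }k}\xi+R_k .
\end{equation}
Summing over $k$ proves the identity. For $x\ge2$,
\begin{equation}\label{eq:g}
h(x-1)-h(x)=\frac{g(x)}{x},\qquad\text{where }g(x)=\frac{v(x)-1+h(x)}{x-1}.
\end{equation}
The bounds $x/(x+1)\le v(x)\le H_x$ give $0\le g(x)\le H_x/(x-1)$. A hit at level $x$ adds $g(x)/x$ to $R$ for each later application in its round. By \eqref{eq:follow}, $0\le R\le\sum_{x\le n}H_x/x\le H_n^2$. For the last claim, sum \eqref{eq:telescope} from the given round onward.
\end{proof}

\subsection{The mean}

Lemma~\ref{lem:v} gives $(n+1)v(n)=n(H_n-\kappa)+O(\log n)$. As $\E[M]=0$, part (i) reduces to
\begin{equation}\label{eq:ER}
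\E[R]=\tfrac14H_n^2+O(\log n).
\end{equation}

We first estimate one round. Condition on $\F_k$, and write $u=U_k\ge1$ and $N=N_k$. By \eqref{eq:hit} and \eqref{eq:g},
\[
\E[R_k]=\frac1N\sum_{b=0}^{u-2}(u-1-b)\,\E[g(X_b)] .
\]
Lemma~\ref{lem:v} gives $g(x)=H_x/x+O(1/x)$ uniformly in $x\ge2$. For such $x$,
\[
\E\left[\frac1{X_{b+1}}\,\middle|\,X_b=x\right]=\frac1x+\frac1{N(x-1)}\le\frac1x\left(1+\frac2N\right).
\]
Since $u\le N$, it follows that $\E[1/X_b]\le e^{2u/N}/u\le(1+7u/N)/u$ for $b<u$. Also $H_u/u\le H_{X_b}/X_b\le H_u/X_b$. Hence $\E[g(X_b)]=H_u/u+O(1/u+H_u/N)$ for $b\le u-2$, and
\begin{equation}\label{eq:Rk}
\E[R_k\mid\F_k]=\frac{U_kH_{U_k}}{2N_k}
+O\!\left(\frac{U_k}{N_k}\right)
+O\!\left(H_n\frac{U_k(U_k-1)}{N_k^2}\right),
\end{equation}
with absolute implied constants.

We now sum each term over rounds. Taking $F(x)=H_x$ in \eqref{eq:drift} gives
\begin{equation}\label{eq:sum1}
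\E\sum_k\frac{U_k}{N_k}=H_n .
\end{equation}
Next, $\E[U_{k+1}\mid\F_k]=u(1-1/N)^u$. For $k<n$, the inequality $e^{-y}\le1-y/2$ on $[0,1]$ yields
\[
\E\left[\frac{U_{k+1}}{N_{k+1}}\,\middle|\,\F_k\right]=\frac uN\left(1-\frac1N\right)^{u-1}\le\frac uN-\frac{u(u-1)}{2N^2}.
\]
Because $U_1/N_1=1$ and $U_n\le1$, summation gives
\begin{equation}\label{eq:sum2}
\E\sum_k\frac{U_k(U_k-1)}{N_k^2}\le2 .
\end{equation}
Finally, take $F(x)=\sum_{j\le x}H_j/j=\frac12H_x^2+O(1)$, for which $x\Delta F(x)=H_x$. By \eqref{eq:hit}, $\E[H_{X_b}\mid\F_k]=H_u-b/N$. The right side of \eqref{eq:drift} is thus $uH_u/N-u(u-1)/(2N^2)$. Summing and using \eqref{eq:sum2},
\begin{equation}\label{eq:sum3}
\E\sum_k\frac{U_kH_{U_k}}{N_k}=\tfrac12H_n^2+O(1).
\end{equation}
Equations \eqref{eq:Rk}--\eqref{eq:sum3} give \eqref{eq:ER}, and part (i) follows.

\subsection{The limit law}

We construct the level processes for all $n$ from the variables $\varepsilon_u$ in \eqref{eq:Z}. Give an application at level $u$ in round $k$ the \emph{hazard} $-\log(1-u/N_k)\in(0,\infty]$. The hit at level $u$ is the first application at which the hazard accumulated on that level reaches $\varepsilon_u$. By memorylessness, this rule reproduces \eqref{eq:hit}. Let $N^{(u)}$ be the value of $N_k$ in the round of this hit. The $u$-th worst rank is $n+1-N^{(u)}$.

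Give each application in round $k$ the \emph{duration} $1/(U_kN_k)$, so that the round lasts $1/N_k$. Let $\theta_u$ be the total duration of the applications at level $u$, and let $\Theta_u=\sum_{j=u}^n\theta_j$. Then $\Theta_u$ lies between $H_n-H_{N^{(u)}}$ and $H_n-H_{N^{(u)}-1}$. Comparing these sums with integrals gives
\begin{equation}\label{eq:clock}
\left|e^{-\Theta_u}-\frac{N^{(u)}}n\right|\le\frac1n .
\end{equation}
Each level has exactly one hit, so
\begin{equation}\label{eq:onehit}
\E\sum_{\text{level }u}\frac{u}{N_k}=1 .
\end{equation}
Since $U_k\ge u$ for every application in this sum, $\E[\theta_u]\le u^{-2}$. In particular $\E[\Theta_1]\le\pi^2/6$, and \eqref{eq:clock} shows that $N^{(1)}\to\infty$ in probability.

Fix $u$ and suppose that $N^{(1)}\ge2u$. By \eqref{eq:follow}, all but at most $u$ applications at level $u$ occur in rounds with $U_k=u$. The duration of such an application is its hazard multiplied by $u^{-2}(1+O(u/N^{(1)}))$. The durations and hazards of the exceptional applications, and the overshoot above $\varepsilon_u$, total $O(u^2/N^{(1)})$. Therefore $\theta_u\to\varepsilon_u/u^2$ in probability. As $\E\sum_{j>a}\theta_j\le1/a$ for all $n$, we get $\Theta_u\to S_u$, and so
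\begin{equation}\label{eq:Nlimit}
N^{(u)}/n\longrightarrow e^{-S_u}\quad\text{in probability.}
\end{equation}
This proves part (iii).

Write $M=\sum_{u\le n}M_u$, where $M_u$ collects the variables $\xi$ at level $u$. The level of an application is known before the application is revealed, so the $M_u$ have mean zero and are orthogonal. By \eqref{eq:onehit},
\begin{equation}\label{eq:Mtail}
\E[M_u^2]\le n^2(\Delta v(u))^2\le n^2/u^2 .
\end{equation}
If $L_u$ applications are made at level $u$, then $M_u=\Delta v(u)\,(uL_u-N^{(u)})$. For $u<n$, counting the full rounds at this level and using \eqref{eq:follow} gives $|L_u-u(N^{(u+1)}-N^{(u)})|\le u$. By \eqref{eq:Nlimit} and bounded convergence, $M_u/n$ converges in $L^2$ to
\[
Z_u=\Delta v(u)\bigl(u^2e^{-S_{u+1}}-(u^2+1)e^{-S_u}\bigr).
\]
The $Z_u$ inherit zero means and orthogonality. The tail bound \eqref{eq:Mtail} then gives $M/n\to\sum_uZ_u$ in $L^2$. By Lemmas~\ref{lem:v} and~\ref{lem:decomp},
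\[
\ark^{\IA}-H_n\longrightarrow-\kappa+\sum_{u\ge1}Z_u\quad\text{in }L^2 .
\]

To identify this limit, use \eqref{eq:v} to write $Z_u=(u-v(u))e^{-S_{u+1}}-(u-v(u-1))e^{-S_u}$. The sum telescopes:
\[
\sum_{u\le a}Z_u=\sum_{u\le a}\left(1-e^{-S_u}-\frac1u\right)+\bigl(H_a-v(a)\bigr)-\bigl(a-v(a)\bigr)\bigl(1-e^{-S_{a+1}}\bigr).
\]
The variable $aS_{a+1}$ has mean tending to one and variance $O(1/a)$. The last product is dominated by it and tends to one in probability, hence also in $L^2$. Since $H_a-v(a)\to\kappa$, the series in \eqref{eq:Z} converges in $L^2$ and $Z=-\kappa+\sum_uZ_u$.

The variable $e^{-\varepsilon_u/u^2}$ is independent of $S_{u+1}$, with mean $u^2/(u^2+1)$ and second moment $u^2/(u^2+2)$. Computing $\E[Z_u^2]$ from these moments gives
\begin{equation}\label{eq:variance}
\Var Z=\sum_{u\ge1}(\Delta v(u))^2\prod_{j\ge u}\frac{j^2}{j^2+2}.
\end{equation}
The product for $u=1$ equals $\pi\sqrt2/\sinh(\pi\sqrt2)$. The first ten terms of the series sum to $0.1479\ldots$, and the rest to less than $\sum_{u>10}u^{-2}<0.1$. This proves part (ii) and completes the proof of Theorem~\ref{thm:main}.

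\section{Finite-market bounds}
\label{sec:finite}

Lemmas~\ref{lem:v} and~\ref{lem:decomp} involve no unspecified constants. For every $n$ and every priority profile,
\begin{equation}\label{eq:finite}
\frac{n+1}{n}\,v(n)\le\E\bigl[\ark^{\IA}\bigr]\le\frac{n+1}{n}\,v(n)+\frac{H_n^2}{n}.
\end{equation}
At $n=10{,}000$, equations \eqref{eq:vasym} and \eqref{eq:finite} place the expected average rank between $8.44$ and $8.46$. The simulations of \citet{ortega2026} report $8.44$ at this size, whereas the first-order approximation is $\log n\approx9.21$.

\section{Extensions}
\label{sec:extensions}

Throughout this section, students report truthfully and priorities are arbitrary and fixed unless stated otherwise.

\subsection{Unbalanced markets}

Let $n$ students have independent uniform preferences over $m$ one-seat schools. Put
\[
\ell=\min\{n,m\},\qquad d=|n-m|,\qquad z=n-\ell .
\]
IA matches $\ell$ students, and the other $z$ exhaust their lists. Here $\ark^{\IA}$ denotes the average rank of the matched students.

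\begin{theorem}\label{thm:unbalanced}
For all $n,m\ge1$, with $v_d$ given by \eqref{eq:spectral},
\[
0\le\E\bigl[\ark^{\IA}\bigr]-\frac{m+1}{\ell}\,v_d(\ell)\le\frac{(H_\ell+z)(H_n-H_z)}{\ell}.
\]
The right side tends to zero whenever $n\to\infty$ and $z=o(n)$. For fixed $d$,
\[
\E\bigl[\ark^{\IA}\bigr]=H_n-H_d-\kappa_d+O_d\!\left(\frac{(\log n)^2}{n}\right).
\]
\end{theorem}

One extra seat and one extra student thus have the same effect on matched students under IA: both give $H_n-1.72\ldots+o(1)$. DA behaves very differently. With one extra student and independent uniform priorities, its average rank is at least of order $n/\log n$ with high probability \citep{ashlagi2017}. For such priorities, a single additional student destroys even the first-order equivalence of the two mechanisms. Appendix~\ref{app:unbalanced} contains the proof.

\subsection{Many-to-one matching}

Now let $mq$ students have independent uniform preferences over $m$ schools with $q$ seats each. An IA school admits applicants by priority up to its remaining capacity, and a DA school holds its $q$ best applicants so far. Let $\mu_{m,q}$ be the expected maximum of $m$ independent $\operatorname{Gamma}(q,1)$ variables, and let $\gamma$ be Euler's constant.

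\begin{theorem}\label{thm:quota}
\begin{enumerate}
\item[(i)] There is an absolute constant $c$ such that, for all $m\ge2$, $q\ge1$ and $A\in\{\IA,\DA\}$,
\[
0\le\frac{\mu_{m,q}}q-\E\bigl[\ark^A\bigr]\le c\left(\frac1q+\frac1{\sqrt{q\log m}}\right).
\]
\item[(ii)] For fixed $q$ and $m\to\infty$,
\[
\E\bigl[\ark^{\IA}\bigr]=\frac{\log m+(q-1)\log\log m+\gamma-\log\bigl((q-1)!\bigr)-\kappa}{q}+o(1).
\]
\end{enumerate}
\end{theorem}

By part (i), the difference between the two expected average ranks vanishes whenever $q\to\infty$, uniformly in $m$, even if the ranks themselves diverge. Since ranks are at least one and $\mu_{m,q}\ge H_m$, their ratio tends to one whenever $mq\to\infty$. The proof is in Appendix~\ref{app:quota}.

\subsection{Schools of unequal popularity}

In the Luce model, school $s$ has a popularity $p_s>0$, with $\sum_sp_s=1$. Each student independently draws schools from $p$ and ranks them in order of first appearance. Let there be $m$ schools with quotas $q_s\ge1$, and $n=\sum_sq_s$ students. Let $C$ be the number of independent draws from $p$ needed for every school $s$ to appear at least $q_s$ times.

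\begin{theorem}\label{thm:luce}
Suppose that $\max_sp_s\le w\min_sp_s$ and $\max_sq_s\le Q$. For $A\in\{\IA,\DA\}$,
\[
0\le\frac{\E[C]}{n}-\E\bigl[\ark^A\bigr]\le\frac52\,w^2Q^2 .
\]
For fixed $w$ and $Q$, the ratio of the expected average ranks under IA and DA is therefore $1+O(1/\log m)$ as $m\to\infty$.
\end{theorem}

This result is also proved in Appendix~\ref{app:quota}.

\section{Conclusion}

In large balanced one-to-one markets with uniform preferences, truthful students gain a bounded but nonvanishing number of positions from IA. The largest possible limiting gain is $\kappa\approx1.34$, and a common priority order reduces it to about $0.34$. The gain disappears as a common quota grows, while one excess student makes it diverge under independent lotteries. We have not tried to optimize $\delta$ in Corollary~\ref{cor:DA}. Nor have we treated strategic reports or the variant of IA in which students skip full schools.

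\appendix

\section{Proof of the lower bound in Corollary \ref{cor:DA}}
\label{app:DA}

We show that, for an absolute $\delta>0$, all $n\ge2$ and all priority profiles,
\begin{equation}\label{eq:DAlower}
\E[T^{\DA}]\ge(n+1)\bigl(v(n)+\delta\bigr).
\end{equation}
The lower bound in the corollary then follows from \eqref{eq:finite}.

Let student $i$ rank schools in increasing order of independent mean-one exponential variables $Y_{is}$. Give her a clock $\tau_i(t)$ that runs at unit speed while she is unmatched and stops while she is held. She applies to $s$ when her clock reaches $Y_{is}$, and the school responds at once. The order of applications does not affect DA's outcome \citep{mcvitie1971}, so this process implements DA.

Order statistics are independent of the preference orders. Given those orders, a student with rank $r$ therefore has $1-e^{-\tau_i(\infty)}$ distributed as the $r$-th smallest of $n$ uniform variables, with mean $r/(n+1)$. The number $U(t)$ of unmatched students equals the number of vacant schools, so it falls from $u$ to $u-1$ at rate $u^2$. Consequently,
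\[
\frac{\E[T^{\DA}]}{n+1}=\E\int_0^\infty\sum_{i\text{ unmatched}}e^{-\tau_i(t)}\,dt=v(n)+\Lambda,
\]
where
\[
\Lambda=\E\int_0^\infty\sum_{i\text{ unmatched}}\bigl(e^{-\tau_i(t)}-e^{-t}\bigr)\,dt .
\]
The \emph{lag} $t-\tau_i(t)$ is nonnegative and nondecreasing. Let $B$ be the event that $U(6)\ge1$ and every student has lag at least $1/3$ at time $6$. The Markov property at that time gives
\[
\Lambda\ge\Prb(B)\,(e^{1/3}-1)\,e^{-6}\,v(1).
\]
It remains to bound $\Prb(B)$ below.

By memorylessness, we may instead drive the process by independent rate-one Poisson processes in real time, one for each student--school pair. A point of $(i,s)$ triggers an application if $i$ is unmatched and has not tried $s$.

The time to reach $U=2$ has mean at most $\sum_{u\ge3}u^{-2}<1/2$, and the holding time there is exponential with rate $4$. So $U=2$ throughout $[1,2]$ with probability at least $e^{-8}/2$. Condition on a history up to time $2$ with this property, and let $s,s'$ be the vacant schools. Let $i,j$ be two students who spent the most time unmatched during $[1,2]$, labeled so that $i\triangleright_sj$. Every other student was unmatched for at most $2/3$ of that interval and already has lag at least $1/3$.

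Call the points of $(j,s)$ in $(2,3]$ and of $(i,s)$ in $(4,5]$ \emph{designated}. Call any other point in $(2,6]$ \emph{disruptive} if its student is currently unmatched and its school is $s$, $s'$, or a school currently holding $i$ or $j$. Both kinds of designated point occur with probability $(1-e^{-1})^2$. Given the designated points, disruptive points have intensity at most $2\cdot4=8$. Hence none occurs with conditional probability at least $e^{-32}$.

Suppose that both kinds of designated point occur and no point is disruptive. Then $s'$ is still vacant at time $6$. At her first designated point, $j$ is either already held or takes the vacant school $s$. In both cases she is held throughout $[3,4]$. At her first designated point, $i$ is either already held or applies to $s$ for the first time. That school is vacant or holds $j$, so it accepts her. In both cases she is held throughout $[5,6]$. Thus $B$ occurs, and $\Prb(B)\ge\frac12e^{-40}(1-e^{-1})^2$. This proves \eqref{eq:DAlower}.

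\section{Proof for unbalanced markets}
\label{app:unbalanced}

Define the level as $\ell$ minus the number of schools that have received an application. Let $U_k$ be the level at the start of round $k$, and let $N_k=m-k+1$. Exactly $U_k$ students are matched in round $k$ or later. So $U_{m+1}=0$, and the total rank of matched students is $T=\sum_{k=1}^mU_k$.

Round $k$ has $U_k+z$ applications, and one at level $x$ is a hit with probability $(x+d-z)/N_k$. Set $h(x)=(v_d(x)+z)/(x+z)$ for $x+z\ge1$. Since $z\in\{0,d\}$, we have $(x+z)(x+d-z)=x(x+d)$, and \eqref{eq:v} gives
\[
(x+d-z)\,\Delta v_d(x)=1-h(x)\qquad(x\ge1).
\]
The variables $\xi=1-h(x)-N_k\Delta v_d(x)\hit$ are thus martingale differences. An application at level zero requires $z>0$. In that case $h(0)=1$, no hit is possible, and we set $\xi=0$.

Let $R_k$ be the sum of $h(x)-h(U_k)$ over the applications of round $k$. Because $(U_k+z)h(U_k)=v_d(U_k)+z$, identity \eqref{eq:telescope} holds with $v_d$ in place of $v$. Hence
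\[
\E[T]=(m+1)v_d(\ell)+\E\sum_kR_k .
\]
For $x\ge1$ with $x+z\ge2$,
\[
h(x-1)-h(x)=\frac{v_d(x)+z-(x+z)\Delta v_d(x)}{(x+z)(x+z-1)}.
\]
The numerator is nonnegative by Lemma~\ref{lem:v}. Indeed, if $z\ge1$, then $(x+z)\Delta v_d(x)\le1$. If $z=0$, then $x\Delta v_d(x)=(x-v_d(x))/(x+d)\le v_d(x)$. A hit at level $x$ is followed by at most $x+z-1$ applications in its round, so
\[
0\le\sum_kR_k\le\sum_{x=1}^{\ell}\frac{v_d(x)+z}{x+z}\le(H_\ell+z)(H_n-H_z).
\]
Dividing by $\ell$ proves the first claim of Theorem~\ref{thm:unbalanced}. The second follows from $H_n-H_z\le\log(n/z)$ for $z\ge1$, and the third from \eqref{eq:vasym}.

\section{Proofs for many-to-one markets and unequal popularity}
\label{app:quota}

\subsection{Counting repeated draws}

We work in the Luce model with $n=\sum_sq_s$, which includes uniform preferences. Run either mechanism in rounds and reveal applications one by one. As in \citet{wilson1972}, \citet{knuth1976} and \citet{ortega2026}, generate each application by drawing from $p$ until a school appears that the student has not tried. The discarded draws are \emph{repeats}. The pooled draws are i.i.d.

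Let $\nu_s(j)$ count the appearances of $s$ among the first $j$ draws, and put
\[
V_j=\sum_s\bigl(q_s-\nu_s(j)\bigr)^+,\qquad J_a=\min\{j:V_j=a\}\quad(0\le a<n).
\]
Thus $J_0=C$. Let $D_a$ be the number of repeats among the first $J_a$ draws. Write $D=D_0$, $p^*=\max_sp_s$ and $\alpha=\min_sp_s/q_s$.

\begin{lemma}\label{lem:draws}
Under either mechanism, $T^A=C-D$. If draw $j+1$ belongs to round $k$, then
\begin{equation}\label{eq:roundbound}
k-1\le\sum_{i=0}^{j-1}\frac1{V_i}.
\end{equation}
Moreover,
\begin{equation}\label{eq:repeats}
\E\sum_{i<J_a}\frac1{V_i}\le\frac1\alpha\sum_{u>a}\frac1{u^2},
\qquad
\E[D_a]\le\frac{p^*}{\alpha^2}\sum_{u>a}\frac{H_u}{u^2}.
\end{equation}
\end{lemma}

\begin{proof}
A repeat names a school that has rejected the student and so has already received its quota of applications. Repeats therefore leave $V$ unchanged. Between rounds, the number of students at a school is the smaller of its quota and its number of applications so far. Hence $V$ then equals the number of unmatched students. Each application lowers $V$ by at most one, so $V$ reaches zero exactly at the mechanism's last application. This gives $T^A=C-D$.

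A completed round that began with $u$ students contains at least $u$ draws, each made while $V\le u$. It contributes at least one to the sum in \eqref{eq:roundbound}, which proves that inequality.

When $V=u$, the next draw lowers $V$ with probability at least $\alpha u$. The expected number of draws made while $V=u$ is thus at most $1/(\alpha u)$, which gives the first bound in \eqref{eq:repeats}. For the same reason, on $\{i<C\}$,
\begin{equation}\label{eq:remaining}
\E[C-i\mid\text{first $i$ draws}]\le H_{V_i}/\alpha .
\end{equation}
A student drawing in round $k$ has tried at most $k-1$ schools, so her draw is a repeat with conditional probability at most $(k-1)p^*$. By \eqref{eq:roundbound} and \eqref{eq:remaining},
\[
\E[D_a]\le p^*\,\E\sum_{i<J_a}\frac{C-i}{V_i}
\le\frac{p^*}{\alpha}\,\E\sum_{i<J_a}\frac{H_{V_i}}{V_i}
\le\frac{p^*}{\alpha^2}\sum_{u>a}\frac{H_u}{u^2}.\qedhere
\]
\end{proof}

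\begin{proof}[Proof of Theorem~\ref{thm:luce}]
We have $\alpha\ge p^*/(wQ)$ and $p^*\ge1/m\ge1/n$. Also $\sum_uH_u/u^2=2\zeta(3)<5/2$. Lemma~\ref{lem:draws} gives $\E[D]\le\frac52w^2Q^2n$, which is the first claim. Drawing every school once takes at least $H_m/p^*\ge mH_m/w$ draws in expectation. Hence $\E[C]/n\ge H_m/(wQ)$, and the second claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:quota}(i)}

Now $p_s=1/m$, $q_s=q$ and $n=mq$. Put $\beta=1+\sqrt{q/\log m}$. All implied constants in this subsection are absolute.

Make the draws at the points of an independent Poisson process of rate $m$. The schools then receive draws according to independent rate-one Poisson processes. The time $G$ of draw $C$ is the maximum of $m$ independent copies of $\Gamma\sim\operatorname{Gamma}(q,1)$, and $\E[C]=m\mu_{m,q}$. By Lemma~\ref{lem:draws}, it suffices to show that $\E[D]=O(m\beta)$.

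The first round consists of $n$ draws and has no repeats. For later draws, the argument for \eqref{eq:roundbound} gives $k-1\le1+\sum_{n\le i<j}1/V_i$. Hence
\begin{equation}\label{eq:afterfirst}
m\,\E[D]\le\E[C-n]+\E\sum_{n\le i<C}\frac{C-i}{V_i}.
\end{equation}
Let $r_s(t)$ be the number of draws that school $s$ still needs at time $t$, and let $V(t)=\sum_sr_s(t)$. Define
\[
\psi(t)=\frac{\E[G-t\mid\text{history up to }t]}{V(t)}\quad\text{if }V(t)>0,
\]
and $\psi(t)=0$ otherwise. Given the history, school $s$ needs a further $\operatorname{Gamma}(r_s,1)$ time, whose first two moments are $r_s$ and $r_s(r_s+1)$. Bounding the maximum of these times by their sum, or by their Euclidean norm, gives
\begin{equation}\label{eq:psi}
\psi(t)\le1,\qquad V(t)\,\psi(t)\le\Bigl(\sum_sr_s(r_s+1)\Bigr)^{1/2}.
\end{equation}
Between draws $i$ and $i+1$, for $i<C$, the value of $\psi$ is the conditional mean of $(C-i)/(mV_i)$. This interval has mean length $1/m$. The last term of \eqref{eq:afterfirst} thus equals $m^2\,\E\int_{\sigma}^\infty\psi$, where $\sigma$ is the time of draw $n$. Since $\sigma$ has mean $q$ and variance $q/m$,
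\begin{equation}\label{eq:Dint}
\frac{\E[D]}m\le\frac{\mu_{m,q}-q}{m}+\sqrt{\frac qm}+\int_q^\infty\E[\psi(t)]\,dt .
\end{equation}
We use the tail bound
\begin{equation}\label{eq:gammatail}
\Prb\bigl(\Gamma>q+\sqrt{2qx}+x\bigr)\le e^{-x}\qquad(x>0),
\end{equation}
which is Lemma~1 of \citet{laurent2000} applied to $2\Gamma\sim\chi^2_{2q}$. With a union bound, it gives $\mu_{m,q}-q=O(\beta\log m)$. The first two terms on the right of \eqref{eq:Dint} are therefore $O(\beta)$.

For the integral, put $\bar F(t)=\Prb(\Gamma>t)$, $b(t)=m\bar F(t)$ and $\eta(t)=\E[r_s(t)]=\E[(\Gamma-t)^+]$. The density of $\Gamma$ is log-concave. Its hazard rate $\lambda=-b'/b$ is therefore nondecreasing, and its mean residual life $\eta/\bar F$ is nonincreasing. It follows that
\[
\E[r_s(r_s+1)]=\E\bigl[((\Gamma-t)^+)^2\bigr]=2\int_t^\infty\eta(x)\,dx\le\frac{2\eta(t)^2}{\bar F(t)}.
\]
The $r_s(t)$ are independent, so Chebyshev's inequality gives $\Prb(V(t)<m\eta/2)\le8/b$. Using the first bound in \eqref{eq:psi} on this event, and the second bound with Jensen's inequality on its complement, we get $\E[\psi]\le8/b+\sqrt{8/b}$. Also $\E[\psi]\le\Prb(V(t)>0)\le b$. Together,
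\[
\E[\psi(t)]\le11\min\{b(t),b(t)^{-1/2}\}.
\]

By the central limit theorem, $\bar F(q)$ is bounded below by a positive constant independent of $q$. Choose $t_1>q$ with $b(t_1)=\bar F(q)\sqrt m$. By \eqref{eq:gammatail}, $t_1-q=O(\beta\log m)$. The interval $[q,t_1]$ thus contributes $O(\beta m^{-1/4}\log m)=O(\beta)$ to the integral. Moreover,
\[
\lambda(t_1)(t_1-q)\ge\int_q^{t_1}\lambda(t)\,dt=\tfrac12\log m,
\]
so $1/\lambda(t_1)=O(\beta)$. Changing variables from $t$ to $b$,
\[
\int_{t_1}^\infty\E[\psi(t)]\,dt\le\frac{11}{\lambda(t_1)}\int_0^\infty\min\{b,b^{-1/2}\}\,\frac{db}{b}=\frac{33}{\lambda(t_1)}=O(\beta).
\]
Substituting in \eqref{eq:Dint} proves part (i).

\subsection{Proof of Theorem \ref{thm:quota}(ii)}

For fixed $q$, \citet{newman1960} and \citet{erdos1961} show that
\[
\E[C]/m=\log m+(q-1)\log\log m+\gamma-\log\bigl((q-1)!\bigr)+o(1).
\]
We must prove that $\E[D]/m\to\kappa$ under IA. Fix $a\ge1$, take $m>a$, and let $k^*$ be the round containing draw $J_a$. Lemma~\ref{lem:draws}, with $\alpha=1/(mq)$, gives
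\begin{equation}\label{eq:early}
\E[k^*-1]\le\frac{mq}{a},\qquad \E[D_a]=O_q\!\left(\frac{mH_a}{a}\right).
\end{equation}

With probability $1-o(1)$, the $a$ seats unclaimed after draw $J_a$ belong to different schools. This is automatic for $q=1$. For $q\ge2$, consider the Poisson time $t=\log m+(q-\frac32)\log\log m$. The expected number of schools with $r_s(t)\ge2$ is $O_q((\log m)^{-1/2})$. The number with $r_s(t)\ge1$ is binomial with mean of order $(\log m)^{1/2}$. So with probability $1-o(1)$ we have $V(t)>a$ and $r_s(t)\le1$ for all $s$, which implies the claim.

Let $B$ be the event that these seats belong to different schools and $k^*-1\le m/2$. It is determined by the first $J_a$ draws, and $\Prb(B^c)\le2q/a+o(1)$. By \eqref{eq:remaining}, from any history at or after draw $J_a$, the expected number of further repeats is at most $mqH_a$. On $B^c$, repeats after draw $J_a$ therefore contribute $O_q(mH_a/a)+o(m)$ to $\E[D]$.

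On $B$, at most $a$ applications remain in round $k^*$. Each generates at most one repeat in expectation and claims a seat with probability at most $2a/m$. These repeats, and all later repeats on the event that one of these applications claims a seat, contribute $O_{a,q}(1)$.

If none claims a seat, the next round starts with $a$ students, $a$ schools with one vacant seat each, and $m-k^*$ untried schools per student. The expected number of further draws is $mH_a$. By Lemma~\ref{lem:decomp}, the expected number of further applications is $(m-k^*+1)v(a)+O(H_a^2)$. The expected number of further repeats is the difference,
\[
m\bigl(H_a-v(a)\bigr)+(k^*-1)v(a)+O(H_a^2).
\]
Combining the cases and using \eqref{eq:early},
\[
\limsup_{m\to\infty}\left|\frac{\E[D]}m-\bigl(H_a-v(a)\bigr)\right|=O_q\!\left(\frac{H_a}{a}\right).
\]
Letting $a\to\infty$ and applying Lemma~\ref{lem:v} gives $\E[D]/m\to\kappa$, which proves part (ii).

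\end{document}
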